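\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Global Convergence of Local Factored Gradient Descent\\ Depends on the Parity of the Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many local steps distributed factored gradient descent can take before it stops converging from a random initialization. We consider $M\ge2$ machines whose losses share a real rank-one minimizer and have restricted isometry constant $\delta$. Each machine takes $h$ gradient steps of size $\eta$ between averagings. For small $\delta$, we determine the answer up to absolute constants: convergence from almost every start is guaranteed up to $\eta h\asymp\log(1/\delta)$ when $M$ is even, and up to $\eta h\asymp\delta^{-1}\log(1/\delta)$ when $M$ is odd. Beyond these thresholds, averaging can create a spurious attracting fixed point, at every rank. We also give a noiseless single-qubit tomography problem, with arbitrarily small $\delta$, that each of two machines solves alone. Run together, with a small step size and any sufficiently large $h$, they fail on an open set of initializations.
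\end{abstract}

\section{Introduction}

Quantum State Tomography (QST) recovers a density matrix from measured expectation values. For $n$ qubits this matrix has side $d=2^n$, so scalable methods write it as $UU^\top$ and store only the thin factor $U$. Kim, Toghani, Uribe and Kyrillidis \cite{kim} distribute this computation. In their Local Stochastic Factored Gradient Descent (Local SFGD), each of $M$ machines updates its own factor using its own measurements, and a server averages the factors every $h$ steps.

The analysis in \cite{kim} is local. It starts from a spectral decomposition of a $d\times d$ matrix pooled from all machines. On one machine, no such initialization is needed. Under the Restricted Isometry Property (RIP), the factored objective has no spurious second-order critical points \cite{bns,zsl,zbl}, and gradient descent avoids strict saddles from almost every start \cite{lee}. So if every machine has good data, each one succeeds by itself, and they also succeed together when $h=1$. This raises a question:

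\begin{center}
\emph{How many local steps can the machines take before a random initialization stops working?}
\end{center}

The answer involves the RIP constant $\delta$ and the parity of $M$. Let
\begin{equation}\label{eq:H}
H_M(\delta):=\begin{cases}\log(1/\delta), & M\text{ even},\\ \delta^{-1}\log(1/\delta), & M\text{ odd}.\end{cases}
\end{equation}
For real factors and full local batches, our contributions are the following:
\begin{itemize}
\item We prove that a rank-one target is recovered from almost every initialization whenever $\eta h\le cH_M(\delta)$ (Theorem~\ref{thm:conv}).
\item We show that this is sharp for both parities. For every value of $\eta h$ above $CH_M(\delta)$, some instance has a spurious attracting fixed point. Such instances exist at every rank (Theorem~\ref{thm:trap}).
\item We show that failure also occurs for least squares with exact Pauli expectation values, however small $\delta$ is (Theorem~\ref{thm:pauli}).
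\end{itemize}
Parity enters because a rank-one target $zz^\top$ has two factors, $z$ and $-z$. In a long round, each machine in effect votes for one of them. An even number of votes can tie, and a tie sends the average back to the saddle at the origin. The main task is to decide when this can recur forever on a set of positive measure.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:algo} describes the algorithm and related work. Section~\ref{sec:main} proves the two bounds. Section~\ref{sec:qubit} contains the Pauli example.

\section{Preliminaries}\label{sec:prelim}

As in the theory of \cite{kim}, we work over the reals. Machine $i$ holds a loss $f_i$ on symmetric $d\times d$ matrices, and the common goal is
\[
\min_{U\in\R^{d\times r}}\ \frac1M\sum_{i=1}^M f_i(UU^\top).
\]
In noiseless QST, $f_i(X)=\frac12\|\mathcal A_i(X-X^\star)\|^2$, where $\mathcal A_i$ collects the Pauli measurements stored on machine $i$. As in the experiments of \cite{kim}, each machine has its own measurements. The losses therefore differ, but all are minimized at $X^\star$.

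Unless stated otherwise, $r=1$ and $X^\star=zz^\top$ with $\|z\|=1$. We write a factor as $u=az+w$ with $w\perp z$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $F'$ denotes the Jacobian of a map $F$. In Section~\ref{sec:main}, the constants $c,C>0$ and those in $O(\cdot)$ are absolute.

\section{Algorithms}\label{sec:algo}

\noindent\textbf{$\diamond$ Factored Gradient Descent (FGD).}
Working alone, machine $i$ iterates
\[
\phi_i(U):=U-\eta\,\nabla f_i(UU^\top)\,U .
\]
For rank one, the sharp RIP threshold for the absence of spurious second-order critical points is $\delta=1/2$. This holds for least squares \cite{zsl} and for general losses \cite{zbl}.

\medskip
\noindent\textbf{$\diamond$ Local FGD.}
With full local batches and synchronization every $h$ steps, Local SFGD becomes
\begin{equation}\label{eq:Phi}
\hat U_{n+1}=\Phi(\hat U_n),\qquad \Phi:=\frac1M\sum_{i=1}^M\phi_i^{\,h},
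\end{equation}
where $\phi_i^{\,h}$ is the $h$-fold composition. We call $\tau:=\eta h$ the \emph{round length}.

Saddle avoidance is known for distributed gradient methods that communicate at every step \cite{zhu,dsk}, and second-order guarantees are known for noisy federated averaging with small step sizes \cite{vrs}. These results do not determine the admissible round length. In the other direction, local steps can move the fixed points when the machines have different minimizers \cite{pw}. Charles and Rush \cite{cr} show that the round map need not come from any objective, and exhibit circular dynamics for two clients with truncated quadratic losses. In our setting all machines have the same minimizers, and their losses are arbitrarily close to one another.

Sign cancellation is a known obstacle to averaging eigenvectors \cite{gss}, and it motivates the alignment steps in \cite{cbd,lwcz}. Here the machines restart from the \emph{same} point in every round, so a persistent disagreement has to be regenerated by the averaging itself. We are not aware of earlier work that locates the threshold for \eqref{eq:Phi} or finds a dependence on parity.

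\section{The Global Convergence of Local FGD}\label{sec:main}

Our positive result needs only a restricted isometry condition, while our counterexamples satisfy an unrestricted one.

\begin{assumption}\label{as:rip}
Each $f_i$ is real analytic, $\nabla f_i(zz^\top)=0$, and for all $u,v\in\R^d$,
\[
\big\|\nabla f_i(uu^\top)-\nabla f_i(vv^\top)-(uu^\top-vv^\top)\big\|\le\delta\,\|uu^\top-vv^\top\|_F .
\]
\end{assumption}

\begin{definition}
A loss $f$ is \emph{$\delta$-isotropic} if it is real analytic, $\nabla f(X^\star)=0$, and the spectrum of $\nabla^2f(X)$ lies in $[1-\delta,1+\delta]$ for every symmetric $X$.
\end{definition}

By polarization, Assumption~\ref{as:rip} holds for least squares when each $\mathcal A_i$ has rank-$3$ RIP constant $\delta$. It also holds for $\delta$-isotropic losses, which are strongly convex and smooth in the sense of \cite{kim} with $\mu=1-\delta$ and $L=1+\delta$.

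Throughout, $\eta\le1/20$ and $\delta\le\delta_0$ for a sufficiently small absolute constant $\delta_0$. We call $\delta$ \emph{admissible} if, in addition, $\delta\le\delta_0M^{-20}$ when $M$ is odd. Put $\theta:=\sqrt{20\delta}$ and define the convex sets
\[
\mathbb B:=\{\|u\|\le2\},\qquad Q:=\{u\in\mathbb B:\|w\|\le\theta\},\qquad S:=\{u\in Q:|a|\le100\delta\}.
\]
On $\mathbb B$ we have $\|uu^\top-zz^\top\|_F\le5$, so Assumption~\ref{as:rip} gives
\begin{equation}\label{eq:step}
\phi_i(u)=u+\eta\big[(zz^\top-\|u\|^2I)u+\zeta_i(u)\big],\qquad \|\zeta_i(u)\|\le5\delta\|u\|,\quad\|\zeta_i'(u)\|\le13\delta .
\end{equation}
The Jacobian is the symmetric positive definite matrix
\begin{equation}\label{eq:jac}
\phi_i'(u)=I+\eta\big[zz^\top-\|u\|^2I-2uu^\top+\zeta_i'(u)\big].
\end{equation}

The first lemma holds for every $h$. It says that the algorithm can fail only by remaining in the strip $S$.

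\begin{lemma}\label{lem:strip}
Let Assumption~\ref{as:rip} hold. Each $\phi_i$ maps $\mathbb B$ and $Q$ into themselves, and every orbit of $\Phi$ in $\mathbb B$ enters $Q$. If $u\in Q\setminus S$, then $\Phi^n(u)\to\operatorname{sign}(a)z$, and the error eventually contracts by a factor $(1-\eta/2)^h$ per round.
\end{lemma}

\begin{proof}
Write $u^+=a^+z+w^+$ for $\phi_i(u)$. All bounds below are convex constraints common to the machines, so averaging preserves them.

By \eqref{eq:step}, $\|u^+\|\le\|u\|+\eta(\|u\|-\|u\|^3+10\delta)$. The right side is increasing in $\|u\|\in[0,2]$, so $\mathbb B$ is invariant. Next, suppose $\|w\|\le\rho$ with $\theta\le\rho\le2$. If $\|u\|\ge\rho/2$, then $5\delta\|u\|\le\|u\|^2\rho/2$, and hence
\[
\|w^+\|\le(1-\eta\|u\|^2)\rho+5\eta\delta\|u\|\le\rho-\eta\rho^3/8 .
\]
If $\|u\|\le\rho/2$, then $\|w^+\|\le(1+5\eta\delta)\rho/2$, and the final bound holds again. So $Q$ is invariant and is reached in finitely many steps.

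On $Q$ we have $|a|\|w\|^2+\|\zeta_i\|\le50\delta$, and therefore
\begin{equation}\label{eq:q}
q_-(a)\le a^+\le q_+(a),\qquad q_\pm(a):=a+\eta(a-a^3\pm50\delta).
\end{equation}
Both maps are increasing on $[-2,2]$. The iterates of $q_-$ from $100\delta$ and of $q_+$ from $2$ converge to points within $50\delta$ of $1$. Thus an orbit in $Q$ with $a>100\delta$ reaches the ball $\|u-z\|\le1/10$. On that ball, $zz^\top-\|u\|^2I-2uu^\top\preceq-0.6I$, so $\|\phi_i'\|\le1-\eta/2$. Since $\phi_i(z)=z$, the claim follows. The case $a<-100\delta$ is symmetric.
\end{proof}

We now state the first main result.

\begin{theorem}[Global convergence below the threshold]\label{thm:conv}
Let Assumption~\ref{as:rip} hold, and suppose that either
\begin{itemize}
\item[(a)] $\eta h\le\log(1/\delta)-7$, or
\item[(b)] $M$ is odd, $\delta$ is admissible, and $\eta h\le\frac1{1120}\,\delta^{-1}\log(1/\delta)$.
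\end{itemize}
Then, for Lebesgue-almost every $\hat u_0\in\mathbb B$, Local FGD converges to $z$ or $-z$, at an eventually linear rate.
\end{theorem}

\begin{remark}
If $M$ is even, the server can give one machine double weight. This is Local FGD with $M+1$ machines, so case (b) applies at no extra computation or communication.
\end{remark}

The proof uses an invariant cone, as in the classical proof of the stable manifold theorem. In case (b), however, the machines may travel all the way to $\pm z$ within a round, and the cone need not be invariant for each machine separately. We recover invariance for their average. Let
\[
\mathcal C:=\{\alpha z+\omega:\ \omega\perp z,\ \|\omega\|\le\alpha\}.
\]

\begin{lemma}\label{lem:cone}
Under the hypotheses of Theorem~\ref{thm:conv}, let $u\in S$. If $(1+\eta)^h>1/(600\delta)$, assume also that $|\langle z,\Phi(u)\rangle|\le1/(4M)$. Then every $\xi\in\mathcal C$ satisfies
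\[
\Phi'(u)\xi\in\mathcal C\qquad\text{and}\qquad\langle z,\Phi'(u)\xi\rangle\ge(1+\eta/2)\langle z,\xi\rangle .
\]
\end{lemma}

\begin{proof}
Fix a machine. Let $a_tz+w_t\in Q$ be its iterates from $u$, and let $\xi_t=\alpha_tz+\omega_t$ be the propagated tangent vector, normalized by $\alpha_0=1$. By \eqref{eq:jac},
\begin{equation}\label{eq:var}
\alpha_{t+1}=m_t\alpha_t+\eta\langle\pi_t,\omega_t\rangle,\qquad
\|\omega_{t+1}\|\le(1+13\eta\delta)\|\omega_t\|+\eta\|\pi_t\||\alpha_t|,
\end{equation}
where $|m_t-1-\eta(1-3a_t^2)|\le33\eta\delta$ and $\|\pi_t\|\le2|a_t|\theta+13\delta$. Put $\Lambda_t:=(1+\eta)^t$ and $\Lambda:=\Lambda_h$.

\emph{Short rounds: $\Lambda\le1/(600\delta)$.} This covers case (a). By \eqref{eq:q}, $|a_t|\le150\delta\Lambda_t\le1/4$. If $\xi_t\in\mathcal C$, then \eqref{eq:var} gives $\alpha_{t+1}\ge(1+\eta/2)\alpha_t\ge\|\omega_{t+1}\|$. The conclusion follows by induction and averaging.

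\emph{Long rounds: $\Lambda>1/(600\delta)$.} We are now in case (b). Put $R:=e^{40\delta\tau}$. We first bound the contribution of an arbitrary machine. Since $\|\phi_i'\|\le1+\eta+13\eta\delta$, we have $\|\xi_t\|\le\sqrt2R\Lambda_t$. Summing the second relation in \eqref{eq:var} gives
\begin{equation}\label{eq:omega}
\|\omega_t\|\le CR^2(1+\theta\Lambda_t).
\end{equation}
By \eqref{eq:q}, $|a_t|\le1+50\delta$, and so
\begin{equation}\label{eq:m}
e^{-4\eta a_t^2-40\eta\delta}\le\frac{m_t}{1+\eta}\le(1-\eta a_t^2)\,e^{40\eta\delta}.
\end{equation}
Let $\Pi:=\prod_{t<h}m_t>0$. Unrolling the first relation in \eqref{eq:var} yields
\[
|\alpha_h-\Pi|\le CR^3\Lambda\sum_{t<h}\eta\|\pi_t\|\,(\Lambda_t^{-1}+\theta)\prod_{t<s<h}(1-\eta a_s^2).
\]
For the part containing $\Lambda_t^{-1}$, use $\|\pi_t\|\le C\theta$ and $\sum_t\eta\Lambda_t^{-1}\le2$. For the part containing $\theta$, use $\|\pi_t\|\le a_t^2+33\delta$ and the telescoping bound $\sum_t\eta a_t^2\prod_{t<s<h}(1-\eta a_s^2)\le1$. We obtain
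\begin{equation}\label{eq:alpha}
|\alpha_h-\Pi|\le CR^3\Lambda\theta(1+33\delta\tau)\le CR^4\theta\Lambda .
\end{equation}

We now use parity. The mean of an odd number of signs has modulus at least $1/M$. If every machine ended with $a_h$ within $1/(2M)$ of $\pm1$, we would have $|\langle z,\Phi(u)\rangle|\ge1/(2M)$. So some machine is \emph{undecided}, meaning that $|a_h|<1-1/(2M)$.

For that machine, $|a_t|<1-1/(2M)$ for all $t\le h$, because $q_-(1-\frac1{2M})>1-\frac1{2M}$. Whenever $|a_t|\ge\theta$, \eqref{eq:q} then gives
\[
|a_{t+1}|-|a_t|\ge\tfrac\eta2|a_t|(1-a_t^2)\ge\eta a_t^2(1-|a_t|).
\]
These times form a final interval, on which $1-|a_{t+1}|\le e^{-\eta a_t^2}(1-|a_t|)$. Consequently $\sum_{t<h}\eta a_t^2\le\theta^2\tau+\log(2M)$. By \eqref{eq:m}, the undecided machine has $\Pi\ge\Lambda R^{-3}(2M)^{-4}$.

Write $\Phi'(u)\xi=\bar\alpha z+\bar\omega$. Since $\Pi>0$ for all machines and $\theta\Lambda\ge2$, averaging \eqref{eq:omega} and \eqref{eq:alpha} gives
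\[
\bar\alpha\ge\Lambda\Big(\frac1{16M^5R^3}-CR^4\theta\Big),\qquad\|\bar\omega\|\le CR^2\theta\Lambda .
\]
In case (b), $R^7\le\delta^{-1/4}$, so $M^5R^7\sqrt\delta\le\delta_0^{1/4}$. For small $\delta_0$, it follows that $\bar\alpha\ge\max\{\|\bar\omega\|,\theta\Lambda\}\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $E$ be the closed set of points whose entire $\Phi$-orbit lies in $S$. Suppose that $u,v\in E$ and $0\ne v-u\in\mathcal C$.

We claim that Lemma~\ref{lem:cone} applies along the whole segment from $u$ to $v$. For short rounds this is immediate. For long rounds, let $\sigma(s):=\langle z,\Phi(u+s(v-u))\rangle$ and $J:=[-\frac1{4M},\frac1{4M}]$. Both $\sigma(0)$ and $\sigma(1)$ lie in the interior of $J$, and $\sigma'>0$ whenever $\sigma\in J$. So $\sigma$ cannot leave $J$ downward, and it could not return after leaving upward. This proves the claim.

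Integrating along the segment, $\Phi(v)-\Phi(u)$ lies in $\mathcal C$, and its $z$-component is at least $(1+\eta/2)\langle z,v-u\rangle$. Since $\Phi(E)\subset E$, we can repeat this indefinitely, which contradicts the boundedness of $S$. Hence $E$ meets each line parallel to $z$ at most once, and it is a null set.

The map $\Phi$ is analytic on $\R^d$, and $\Phi'(z)=\frac1M\sum_i\phi_i'(z)^h$ is positive definite. So $\det\Phi'$ vanishes only on a null set, and preimages of null sets under $\Phi$ are null. By Lemma~\ref{lem:strip}, every failing initialization lies in the null set $\bigcup_n\Phi^{-n}(E)$.
\end{proof}

We next show that both ranges in Theorem~\ref{thm:conv} have the right order.

\begin{theorem}[Spurious attractors above the threshold]\label{thm:trap}
Let $M\ge2$, let $\delta$ be admissible, and let $\tau\ge CH_M(\delta)$. For every $r\ge1$ and $d\ge r+1$, there are a rank-$r$ target $X^\star$, with nonzero eigenvalues $1,3,\dots,3$, and $\delta$-isotropic losses $f_1,\dots,f_M$ with the following property. For all large $h$ and $\eta=\tau/h$, there is a matrix $X^\circ$ with $\|X^\circ-X^\star\|_F\ge1/2$ such that
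\[
\hat U_n\hat U_n^\top\to X^\circ
\]
for all $\hat U_0$ in a nonempty open set. For $r=1$, this set can be taken inside $\mathbb B$.
\end{theorem}

\begin{remark}
The attractor persists under small changes of the averaging weights. So, for fixed $\delta$, the instance built for even $M$ also traps every sufficiently large odd $M$. Some relation between $\delta$ and $M$ is therefore necessary in Theorem~\ref{thm:conv}(b). We have not optimized the exponent $20$.
\end{remark}

\begin{proof}
We first take $d=2$, $r=1$ and $z=e_1$, write $u=(a,w)$, and replace the local steps by gradient flow. Steps 5 and 6 remove these restrictions.

\emph{Step 1: the losses.}
Let $\eps>0$ be small, $\ell:=\log(1/\eps)$ and $w_0:=\eps^{11}$. Set
\[
(b,\gamma,p):=(\eps,\,0,\,0)\quad\text{for even }M,\qquad (b,\gamma,p):=(\eps^{30/\eps},\,\eps^2,\,1/M)\quad\text{for odd }M .
\]
In the odd case we assume $\eps\le1/M$. Fix smooth functions $\chi_0,\chi_1,\chi_2\ge0$ with compact supports in $(-1,\frac18)$, $(\frac18,\frac14)$ and $(\frac14,3)$, respectively. We require $\chi_0=1$ on $[0,\frac1{16}]$, $\chi_1\not\equiv0$, and $\chi_2=1$ on $[\frac12,2]$. Let $\chi$ be an even smooth cutoff equal to $1$ on $[-4,4]$. Define
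\begin{align*}
\kappa(x)&:=b\chi_0(x)+\eps\chi_1(x)+\gamma(x-1)\chi_2(x),\\
f_\pm(X)&:=\tfrac12\|X-X^\star\|_F^2\mp2X_{12}\,\chi(X_{12})\,\kappa(X_{11}),\\
f_0(X)&:=\tfrac12\|X-X^\star\|_F^2+\tfrac\nu2(X_{11}-1)^2,
\end{align*}
where $|\nu|\le\eps$ will be chosen later. The gradients of these losses vanish at $X^\star$, and their Hessians are within $C\eps$ of the identity. Give each of $f_+$ and $f_-$ to $\lfloor M/2\rfloor$ machines. If $M$ is odd, give $f_0$ to the remaining machine.

With $k(a):=a\kappa(a^2)$, the flow $\psi^t$ of $f_+$ solves $\dot u=V(u)$ on $\mathbb B$, where
\[
V(a,w)=\big(a(1-a^2-w^2)+k'(a)w,\ \ -(a^2+w^2)w+k(a)\big).
\]
The flow of $f_-$ is its mirror image under $a\mapsto-a$. We follow the trajectory $u(t):=\psi^t(u_0)$ from $u_0:=(0,w_0)$.

\emph{Step 2: leaving the saddle.}
While $|a|\le1/4$, we have $V(u)=Yu-\|u\|^2u$ with $Y=\left(\begin{smallmatrix}1&b\\b&0\end{smallmatrix}\right)$. Therefore
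\[
u(t)=\frac{e^{tY}u_0}{\sqrt{N(t)}},\qquad N(t):=1+2\int_0^t\|e^{sY}u_0\|^2ds,\qquad w_0\,\partial_{w_0}u(t)=\frac{u(t)}{N(t)} .
\]
Let $\lambda=1+b^2+O(b^4)$ be the top eigenvalue of $Y$, with positive unit eigenvector $v$. The other eigenvalue is negative. So $e^{tY}u_0$ equals $\beta e^{\lambda t}v$ plus an orthogonal vector of norm at most $w_0$, where $\beta\asymp bw_0$.

Define $T$ by $\beta e^{\lambda T}=1/5$, so that $T=\log(1/b)+11\ell+O(1)$. The formulas above are valid on $[0,T]$, and $N(T)=1+\frac1{25\lambda}+O(w_0)$. Hence $u(T)=(26^{-1/2},0)+O(\eps)$ with $w(T)>0$, and
\[
V(u(T))=\Big(\lambda-\frac1{25N(T)}\Big)u(T)+O(w_0)=\frac{\lambda\,u(T)}{N(T)}+O(w_0).
\]
It follows that
\begin{equation}\label{eq:col}
(\psi^T)'(u_0)\,e_2=\frac{V(u(T))}{\lambda w_0}+O(1).
\end{equation}

\emph{Step 3: approaching the minimizer.}
Put $x:=a-1$ and $\Delta:=\|u-z\|$, and fix a small absolute radius $\rho$. For $\Delta\le\rho$, the matrix $V'$ is within $1/4$ of $\diag(-2,-1)$, and
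\begin{equation}\label{eq:near}
\dot x=-(2+O(\Delta))x+(2\gamma+O(\Delta))w,\qquad\dot w=-(1+O(\Delta))w+O(\gamma)x .
\end{equation}
When $k=0$, the trajectory from $(26^{-1/2},0)$ runs along the $a$-axis and comes within $\rho/2$ of $z$ in a fixed time $t_0$. For small $\eps$, our trajectory is $O(\eps)$-close to it during $[T,T+t_0]$, so $\Delta<\rho$ at time $T+t_0$. During this interval it crosses the support of $\chi_1(a^2)$, and $k(a)\ge\eps a\chi_1(a^2)-C\gamma$. Variation of constants gives $w(T+t_0)\ge c\eps$.

Let $s:=t-T-t_0\ge0$. The bound on $V'$ gives
\begin{equation}\label{eq:contract}
\Delta\le\rho e^{-3s/4},\qquad\|(\psi^{t-T})'(u(T))\|\le Ce^{-3s/4}.
\end{equation}
By \eqref{eq:near}, the ratio $y:=x/w$ satisfies
\begin{equation}\label{eq:ratio}
\dot w/w=-1+O(\Delta+\gamma|y|),\qquad\dot y=-\big(1+O(\Delta+\gamma|y|)\big)y+2\gamma+O(\Delta).
\end{equation}
Initially $|y|<C_1/\eps$ for an absolute constant $C_1$. While $|y|\le C_1/\eps$, the terms $O(\Delta+\gamma|y|)$ are at most $1/4$ in modulus, provided that first $\rho$ and then $\eps$ are chosen small. So $|y|$ never reaches $C_1/\eps$, and $w$ stays positive. For all $s\ge0$ we obtain
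\begin{equation}\label{eq:y}
-\tfrac54\le\dot w/w\le-\tfrac34,\qquad y\in\big[\tfrac85\gamma,\tfrac83\gamma\big]+O(\eps^{-1}e^{-s/2}),
\end{equation}
where the second bound follows by variation of constants.

\emph{Step 4: an attracting fixed point.}
Put $N_0:=1+2\tau w_0^2$. For every $\nu$, the time-$\tau$ flow of $f_0$ sends $u_0$ to $(0,w_0N_0^{-1/2})$. Its Jacobian there is $\diag(e^{(1+\nu)\tau}N_0^{-1/2},N_0^{-3/2})$. The $a$-coordinates of the mirror machines cancel, so $u_0$ is fixed by the round map exactly when
\begin{equation}\label{eq:fix}
(1-p)\,w(\tau)+p\,w_0N_0^{-1/2}=w_0 .
\end{equation}
For $\tau\ge T+t_0$, the left side starts above $w_0$, has negative derivative, and tends to $0$. Let $\tau=\tau(\eps)$ be the unique solution in this range. It depends continuously on $\eps$.

Since $w_0\le w(\tau)\le\frac32w_0$, the bounds \eqref{eq:contract} and \eqref{eq:y} show that the final value of $s$ satisfies $e^{-s}=O(\eps^8)$ and $s\le\frac{44}3\ell$. Thus
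\begin{equation}\label{eq:tau}
\log(1/b)\le\tau\le\log(1/b)+26\ell .
\end{equation}
In particular, $N_0$ and $w(\tau)/w_0$ both equal $1+O(\eps^{20})$. At time $\tau$ we have $\Delta=O(\eps^6)$ and $y=O(\eps^2)$. So \eqref{eq:near}, \eqref{eq:ratio} and \eqref{eq:y} give
\begin{equation}\label{eq:vel}
\dot w(\tau)/w_0=-1+O(\eps^4),\qquad\dot a(\tau)/w_0\in\big[-\tfrac{10}3\gamma,-\tfrac65\gamma\big]+O(\eps^3).
\end{equation}

Let $P:=(\psi^\tau)'(u_0)$. The derivative of a flow carries its vector field to itself, so \eqref{eq:col} and \eqref{eq:contract} give $Pe_2=V(u(\tau))/(\lambda w_0)+O(\eps^6)$. Likewise $PV(u_0)=V(u(\tau))$, where $V(u_0)=(bw_0,-w_0^3)$. Therefore
\begin{equation}\label{eq:P}
P_{22}=-1/\lambda+O(\eps^4),\qquad bP_{11}=\dot a(\tau)/w_0+O(w_0^2).
\end{equation}
The off-diagonal entries of the mirror machines cancel. So the Jacobian of the round map at $u_0$ is diagonal, with entries
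\[
J_1=(1-p)P_{11}+p\,e^{(1+\nu)\tau}N_0^{-1/2},\qquad J_2=(1-p)P_{22}+pN_0^{-3/2}.
\]

For even $M$, we get $J_1=O(\eps^2)$ and $J_2=-1+\eps^2+O(\eps^4)$. Both lie in $(-1,1)$.

For odd $M$, we get $J_2=-1+2/M+O(\eps^4)\in(-1,1)$. By \eqref{eq:vel} and \eqref{eq:P}, $P_{11}$ is \emph{negative}, with $|P_{11}|\asymp\eps^2/b$. The mirror machines have slightly overshot $a=\pm1$, and their return can cancel the expansion of the undecided machine. Indeed, $J_1=0$ exactly when
\[
(1+\nu)\tau=\log\big((M-1)|P_{11}|N_0^{1/2}\big).
\]
Neither $\tau$ nor the right side depends on $\nu$, and the right side lies in $[\log(1/b)-3\ell,\log(1/b)]$. By \eqref{eq:tau}, the solution satisfies $|\nu|\le29\ell/\log(1/b)\le\eps$, as required.

In both cases $u_0$ is attracting. Let $\eps_0$ be a small constant multiple of $\delta$, so that the Hessian bounds hold for all $\eps\le\eps_0$. By \eqref{eq:tau}, $\tau(\eps_0)\le CH_M(\delta)$ and $\tau(\eps)\to\infty$ as $\eps\to0$. So every $\tau\ge CH_M(\delta)$ equals $\tau(\eps)$ for some $\eps\le\eps_0$.

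\emph{Step 5: higher dimension and rank.}
Use the same formulas for the losses, with $X^\star=\diag(e_1e_1^\top,3I_{r-1})$. The round map commutes with right multiplication by orthogonal matrices, so it induces a smooth map near $\diag(u_0u_0^\top,3I)$ on the manifold of rank-$r$ positive semi-definite matrices. This point is fixed. Write
\[
U=\begin{pmatrix}u&W\\ \xi&B\end{pmatrix},\qquad u\in\R^{d-r+1},\quad \xi\in\R^{r-1},
\]
and linearize each flow at $W=0$, $\xi=0$, $B=\sqrt3I$. Coordinates on the tangent space are the variation of $u$, the variation $\Sigma$ of $BB^\top$, and $Z:=u\xi^\top+\sqrt3W$. These three blocks decouple.

The first two coordinates of $u$ were treated in Step 4. The others satisfy $\dot u_j=-\|u\|^2u_j$, and $\dot\Sigma=-6\Sigma$, so these contract. For the last block, let $G\succeq-\frac54I$ be the upper-left block of $\nabla f_i$ along the trajectory. Then
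\[
\dot u=-Gu,\qquad\dot\xi=-Z^\top u,\qquad\dot W=-GW-\sqrt3Z,\qquad\text{so}\qquad\dot Z=-(3I+G+uu^\top)Z .
\]
Hence $\|Z(t)\|\le e^{-7t/4}\|Z(0)\|$ and $\|u(t)\|\le w_0e^{5t/4}$, which give $\|\xi(\tau)-\xi(0)\|\le2w_0\|Z(0)\|$. After averaging the factors, the new value of $Z$ is
\[
\frac1M\sum_i\Big[Z_i(\tau)-\big(u_i(\tau)-u_0\big)\big(\xi_i(\tau)-\xi(0)\big)^\top\Big],
\]
where $i$ indexes the machines. Its norm is at most $(e^{-7\tau/4}+8w_0)\|Z(0)\|$. So the Jacobian of the induced map has spectral radius less than $1$.

\emph{Step 6: analytic losses and discrete steps.}
Such a fixed point persists, and remains attracting, under $C^1$-small changes of the map. The perturbation in $f_\pm$ is a smooth, compactly supported function of $(X_{11},X_{12})$. Convolve it with a narrow Gaussian, and subtract a linear function to restore $\nabla f_\pm(X^\star)=0$. The resulting losses are analytic, obey the same Hessian bounds, and are arbitrarily $C^3$-close to the original ones on compact sets. Finally, $h$ Euler steps of size $\tau/h$ converge locally in $C^1$ to the time-$\tau$ flow as $h\to\infty$. The perturbed fixed point $X^\circ$ is close to $\diag(u_0u_0^\top,3I)$, whose distance from $X^\star$ is at least $1$.
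\end{proof}

\section{A Single-Qubit Example}\label{sec:qubit}

The losses in Theorem~\ref{thm:trap} are not quadratic, and they depend on $\tau$. We now give one least-squares instance that fails for all long rounds. The target is the Hadamard eigenstate $X^\star=\frac12\big(I+\frac{\sigma_x+\sigma_z}{\sqrt2}\big)$. For a Pauli matrix $A$, let $R_A:=\operatorname{Tr}(A(X-X^\star))$, and define
\begin{equation}\label{eq:pauli}
f_i(X):=\frac{c_i}4\Big[R_I^2+(1+2\eps_i)R_{\sigma_x}^2+(1-2\eps_i)R_{\sigma_z}^2\Big],
\end{equation}
with $(c_1,\eps_1)=(1+\eps,3\eps)$ and $(c_2,\eps_2)=(1,\eps)$. For rational $\eps$, the weights can be read as the frequencies of the observables in each machine's data. Both losses are $8\eps$-isotropic. So for small $\eps$, Theorem~\ref{thm:conv} shows that either machine alone recovers $X^\star$ from almost every start.

\begin{theorem}[Failure with exact Pauli data]\label{thm:pauli}
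Let $M$ be even, and give each loss in \eqref{eq:pauli} to half of the machines. Fix a sufficiently small $\eps>0$, and then a sufficiently small $\eta>0$. There are $c,h_0>0$ and a nonempty open set $\Omega\subset\mathbb B$ such that
\[
\|\hat u_n\|\le e^{-ch}\qquad\text{for all }h\ge h_0,\ \hat u_0\in\Omega,\ n\ge1 .
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\eps$ and $\eta$, but not on $h$. We use Hartman's theorem \cite{hartman}: near a hyperbolic fixed point, a $C^2$ diffeomorphism of the plane is $C^1$-conjugate to its linear part.

In a suitably oriented eigenbasis of $X^\star$, we have $\phi_i(u)=u+\eta c_iV_i(u)$, where
\[
V_i(a,w)=\big(a(1-a^2-w^2)+\eps_iw(1+w^2-3a^2),\ \ -(a^2+w^2)w+\eps_ia(1+3w^2-a^2)\big).
\]
At the origin, $V_i'=\left(\begin{smallmatrix}1&\eps_i\\\eps_i&0\end{smallmatrix}\right)$. This matrix has one negative eigenvalue, and an eigenvalue $\lambda_i=1+\eps_i^2+O(\eps^4)$ with eigenvector $v_i=(\lambda_i,\eps_i)$. At $z=(1,0)$, $-V_i'=\left(\begin{smallmatrix}2&2\eps_i\\2\eps_i&1\end{smallmatrix}\right)$. Its smaller eigenvalue is $\mu_i=1-4\eps_i^2+O(\eps^4)$, with eigenvector $d_i=(-2\eps_i+O(\eps^3),1)$. Its other eigenvector has positive entries.

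Put $l_i:=\log(1+\eta c_i\lambda_i)$ and $m_i:=-\log(1-\eta c_i\mu_i)$. For small $\eps$, and then small $\eta$,
\begin{equation}\label{eq:rates}
l_1>l_2>m_2,\qquad m_1>m_2,\qquad\langle v_1,d_2\rangle>0>\langle v_2,d_2\rangle ,
\end{equation}
since the two inner products equal $\pm\eps+O(\eps^3)$. Let $K$ be a thin closed convex cone with $d_2$ in its interior, such that these two strict signs hold on $K\setminus\{0\}$. Put $s_1=1$ and $s_2=-1$.

We claim that, for some $\rho\in(0,1)$ and uniformly over $u\in K$ with $0<\|u\|\le\rho$,
\begin{equation}\label{eq:passage}
\phi_i^{\,h}(u)-s_iz=\pm e^{-m_it_i+O(1)}\big(d_i+o(1)\big)\qquad\text{as }t_i:=h-\frac{\log(1/\|u\|)}{l_i}\to\infty .
\end{equation}

First, $\phi_i$ maps the square $[0,1]^2$ into itself. Indeed, each coordinate of $\phi_i$ is strictly increasing in the corresponding variable, and $V_i$ points weakly inward on all four sides. In the square, the condition $a>0$ is preserved, and the first component of $V_i$ is at least $a/2$ at points of $S$. By Lemma~\ref{lem:strip} with $\delta=8\eps$, every point of the square with $a>0$ converges to $z$. No such point other than $z$ lies on the strong stable curve of $z$. The reason is that this curve is tangent to a vector with positive entries, whereas $a-1\le0\le w$ in the square.

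Now take a compact arc $\Gamma$ of the unstable curve of the origin, in the direction $v_i$, that covers one step of the dynamics. If $\Gamma$ is close enough to the origin, it lies in the open square. In linearizing coordinates at the origin, the unstable coordinate of $s_iu$ is positive and comparable to $\|u\|$. So after $\log(1/\|u\|)/l_i+O(1)$ steps, the orbit of $s_iu$ is within $O(\rho)$ of $\Gamma$. By compactness, a fixed number of further steps carries a neighborhood of $\Gamma$ into a linearizing chart at $z$, with slow coordinate bounded away from zero. Iterating the linear map there, and using that $\phi_i$ is odd, proves \eqref{eq:passage}.

When the machines average, $z$ and $-z$ cancel. By \eqref{eq:rates}, the residual of the first type is negligible compared with that of the second. So
\[
\Phi(u)=\pm e^{-m_2t_2+O(1)}\big(d_2+o(1)\big)\qquad\text{as }t_2\to\infty ,
\]
and the same holds on $-K$. Choose $C_0$ so that $\|\Phi(u)\|\ge e^{-m_2t_2-C_0}$ for large $t_2$, and set
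\[
\Omega_h:=\{u\in K\cup(-K):\ e^{-m_2h-C_0}\le\|u\|\le\rho\}.
\]
On $\Omega_h$ we have $(1-m_2/l_2)h-C_0/l_2\le t_2\le h$. Since $m_2<l_2$, for large $h$ the map $\Phi$ sends $\Omega_h$ into itself, with $\|\Phi(u)\|\le e^{-ch}$. Take $\Omega$ to be the interior of $\{u\in K:\rho/2\le\|u\|\le\rho\}$.
\end{proof}

\section{Conclusion and Future Work}

We determined, up to absolute constants, the longest round for which Local FGD recovers a real rank-one matrix from almost every initialization. The threshold is $\log(1/\delta)$ for an even number of machines and $\delta^{-1}\log(1/\delta)$ for an odd number $M\ge3$. In particular, no positive RIP constant guarantees global convergence for all synchronization intervals, in contrast to the centralized threshold $1/2$.

Several questions remain open. Our convergence theorem covers rank one only, and it does not bound the time spent near the saddle. For least squares alone, it gives a lower bound on the threshold and Theorem~\ref{thm:pauli} shows that the threshold is finite for even $M$, but we do not know its order. Finally, we have not treated minibatch noise or complex factors. In the complex case the two signs become a circle of phases, and the answer may be different.

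\end{document}
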